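# A near-optimal acceleration of gradient descent with backtracking for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be convex with an $L$-Lipschitz gradient on the initial level set, $L\ge1$. Suppose that, at every point of this set, one gradient step with Armijo backtracking multiplies $f-f^*$ by at most $1-1/K$. We determine, up to logarithmic factors, how much this convergence can be accelerated. For fixed backtracking parameters, a monotone algorithm that knows neither $K$ nor $L$ reaches relative accuracy $\varepsilon$ in $O(K^{2/3}\ln(LK)\ln(K/\varepsilon))$ iterations, each using $O(\ln(LK))$ evaluations. The exponent $2/3$ is the best possible. In high dimension, every first-order method, even a randomized one, needs $\Omega((K/\ln K)^{2/3})$ evaluations to halve $f-f^*$ on some strongly convex function of this class. If the factor $1-1/K$ is known only for exact line search, the lower bound rises to $\Omega(K/\ln K)$.

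**Keywords** acceleration methods · backtracking · gradient descent methods · oracle complexity

**AMS subject classifications** 65K05 · 90C25 · 90C60

## 1. Introduction

Consider the problem

$$\min f(x), \tag{1}$$

where $f:R^n\to R$ is convex, continuously differentiable and attains its minimum $f^*$. Given $x_0$, put

$$\Delta(x)=f(x)-f^*,\qquad \Delta_0=\Delta(x_0),\qquad S=\{x: f(x)\le f(x_0)\}.$$

Gradient descent with backtracking (GD) repeats the map

$$x^+=x-t(x)\nabla f(x), \tag{2}$$

where $t(x)$ is given by Armijo's rule [3]. Its linear convergence is expressed by the inequality

$$\Delta(x^+)\le\Big(1-\frac1K\Big)\Delta(x),\qquad x\in S. \tag{3}$$

If $mI\le\nabla^2f\le MI$ on $S$, then $K$ can be bounded in terms of $m$ and $M$. However, backtracking adapts to the local behaviour of $f$, and the smallest $K$ in (3) may be arbitrarily small compared with $M/m$. Section 2 gives an example, and [17] studies gains of this kind.

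Andrei [2] asked for an algorithm that uses backtracking as a component and has a better convergence factor than GD. He proposed multiplying $t(x)$ by a parameter computed from one additional gradient. On quadratics the modified step is the exact line search step, so the worst-case number of iterations remains of order $K$ [5]. The underlying question is therefore still there: *if backtracking has the factor $1-1/K$ on a convex function, how fast can that function be minimized?*

For the constant step $1/L$ on a function with $L$-Lipschitz gradient, the answer is known. Inequality (3) then implies quadratic growth [9], and Nesterov's method [15] with restarts needs $O(\sqrt K\ln(1/\varepsilon))$ iterations [13]. This reasoning fails when $t(x)$ varies widely over $S$.

Other acceleration results also need information that (3) does not supply. Acceleration by long steps is measured against $M/m$ [1, 6, 8]. The generic scheme of [12] needs a linear rate on regularized problems. The methods of [16, 18] use a guaranteed reduction of $f$ that grows with $\|\nabla f\|$, whereas (3) promises nothing extra at a point with a large gradient. An exponent $2/3$ appears in [4, 16], applied to the ratio between the distance to a solution and a fixed radius within which $f$ is easy to handle. No such radius is available here. The lower bound of [22], which excludes acceleration under the Polyak–Łojasiewicz inequality, uses nonconvex functions.

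We show that for backtracking the answer is $K^{2/3}$. More precisely, let the Armijo parameter satisfy $\alpha\ge1/K$ and let $\nabla f$ be $L$-Lipschitz on $S$. In high dimension, the worst-case number of evaluations needed to halve the gap under (3) is

$$\alpha^{-1/3}K^{2/3},$$

up to factors logarithmic in $K$ and $L$. Thus backtracking can always be accelerated, but in general not to the square root. For exact line search, the same construction excludes any improvement of the exponent of $K$.

Section 2 describes the two line searches that we use. Section 3 presents the algorithm and proves the upper bound (Theorem 1). Section 4 proves the lower bound (Theorem 2) and compares the steplength rules.

## 2. Line search with backtracking

Throughout, $\nabla f$ is $L$-Lipschitz on $S$, where we take $L\ge1$. An *evaluation* returns $f$ and $\nabla f$ at one point. The parameters $0<\alpha<1/2$ and $0<\beta<1$ are as in [2].

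**Backtracking procedure at $x$**

*Step 1.* Put $g=\nabla f(x)$ and $t=1$.

*Step 2.* As long as $f(x-tg)>f(x)-\alpha t\|g\|^2$, replace $t$ by $\beta t$.

*Step 3.* Return $t(x)=t$.

**Proposition 1.** *Let $x\in S$ and $g=\nabla f(x)$.*

*(a) If $g^Td>0$ and $0\le s\le g^Td/(L\|d\|^2)$, then $\nabla f(x-sd)^Td\ge g^Td-Ls\|d\|^2$.*

*(b) We have $\|g\|^2\le2L\Delta(x)$, and the procedure makes at most $2+\ln L/\ln(1/\beta)$ trials.*

*(c) If (3) holds at $x$, then $\|g\|^2\ge\Delta(x)/K$.*

*Proof.* (a) The set $S$ is closed and convex, and the inequality holds as long as $x-sd\in S$. If the ray leaves $S$ at $\bar s$, then $\nabla f(x-\bar sd)^Td\le0$. Hence $\bar s\ge g^Td/(L\|d\|^2)$.

(b) Integrating (a) with $d=g$ gives $f(x-tg)\le f(x)-t\|g\|^2/2$ for $0\le t\le1/L$. Both claims follow.

(c) By convexity, $\Delta(x)/K\le f(x)-f(x^+)\le t(x)\|g\|^2\le\|g\|^2$. □

To see how $K$ differs from the condition number, take $f=e^q-1$. Here $q(x)=\frac12x^TAx$ and the spectrum of $A$ lies in $[1/\kappa,1/2]$. Put $\gamma=\|Ax\|^2$, so that $\gamma\ge2q/\kappa$, and put $s=te^q$. For $s\le\min\{1,1/\gamma\}$, the step $t$ reduces $f$ by at least

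$$e^q(1-e^{-3s\gamma/4})\ge e^qs\gamma/2=t\|\nabla f\|^2/2,$$

so it is acceptable. Backtracking therefore reduces $f$ by at least $\alpha\beta e^q\min\{\gamma,1\}\ge\alpha\beta f/\kappa$. Thus $K\le\kappa/(\alpha\beta)$ for every $x_0$, while $M/m\ge e^{q(x_0)}$.

Our algorithm also searches along a vector $v\ne0$, which will be an average of gradients. For $0<\xi\le1/4$, it needs $s\ge0$ satisfying two conditions of Wolfe type [19]:

$$f(x-sv)\le f(x)-(1-2\xi)s\|v\|^2, \tag{4}$$

$$\nabla f(x-sv)^Tv\le(1-\xi)\|v\|^2. \tag{5}$$

The usual bracketing scheme finds such a step.

**Search procedure from $x$ along $v$**

*Step 1.* If (5) holds for $s=0$, return $s=0$. Otherwise put $a=0$, $b=\infty$, $s=1$.

*Step 2.* If (4) fails, put $b=s$. If (4) holds and (5) fails, put $a=s$. If both hold, return $s$.

*Step 3.* Put $s=2a$ if $b=\infty$, and $s=(a+b)/2$ otherwise. Go to Step 2.

**Proposition 2.** *For $x\in S$, the search ends after $O\big(\ln[L(1+\Delta(x)/\|v\|^2)/\xi]\big)$ evaluations.*

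*Proof.* Condition (4) fails for $s>2\Delta(x)/\|v\|^2$. Hence the doubling phase either returns a step or ends with $b\le\max\{1,4\Delta(x)/\|v\|^2\}$.

At all times, $a$ satisfies (4) and violates (5). Proposition 1(a), applied at $x-av\in S$, gives $\nabla f(x-sv)^Tv\ge(1-2\xi)\|v\|^2$ for $a\le s\le a+\xi/L$. So (4) holds on this interval, and $b-a>\xi/L$. Each unsuccessful trial after the doubling phase halves $b-a$, which proves the bound. □

## 3. Accelerated gradient descent algorithm

We maintain a convex combination $v$ of earlier gradients. The same combination of tangent planes is an affine function $\ell\le f$ with gradient $v$. Its error

$$e(x)=f(x)-\ell(x)\ge0$$

is needed only in the analysis. Aggregating gradients in order to shorten $v$ is an idea from the conjugate subgradient and bundle methods of Wolfe [20], Lemaréchal [11] and Kiwiel [10]. Those methods become slow when the new gradient is much longer than $v$. We observe that in exactly this situation a backtracking step lowers $e$, and that this cannot happen often.

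Starting from $x$, compute $z=x-sv$ by the search procedure, and let $g=\nabla f(z)$. By (4) and $\xi\le1/4$,

$$e(z)-e(x)=f(z)-f(x)+s\|v\|^2\le\frac{2\xi}{1-2\xi}\big(f(x)-f(z)\big)\le4\xi\big(f(x)-f(z)\big). \tag{6}$$

There are now two cases.

Suppose first that $\alpha\|g\|^2\ge2\|v\|^2$. We take a *backtracking step* $z^+=z-tg$ and keep $v$. Its reduction $\delta=f(z)-f(z^+)$ is at least $\alpha t\|g\|^2$. Using (5),

$$e(z^+)-e(z)=-\delta+t\,v^Tg\le-\delta+t\|v\|^2\le-\delta+\tfrac12\alpha t\|g\|^2\le-\tfrac12\delta. \tag{7}$$

Suppose next that $\alpha\|g\|^2<2\|v\|^2$. We stay at $z$ and take an *averaging step*

$$v^+=(1-\lambda)v+\lambda g,\qquad\lambda=\alpha\xi/2. \tag{8}$$

The function $\ell$ is averaged in the same way with the tangent plane at $z$. It remains below $f$, and $e(z)$ is multiplied by $1-\lambda$.

The algorithm groups these steps into cycles, and adjusts $\xi$ by comparing the reductions obtained in consecutive cycles.

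**Aggregated Gradient Algorithm with Backtracking (AGB)**

*Step 1.* Put $x=x_0$, $\xi=1/4$ and $D_{\rm old}=\infty$.

*Step 2.* Begin a cycle: put $v=\nabla f(x)$, $\bar f=f(x)$ and $B=0$.

*Step 3.* Find $s$ by the search procedure. Put $z=x-sv$ and $g=\nabla f(z)$.

*Step 4.* If $\alpha\|g\|^2\ge2\|v\|^2$, put $x=z-t(z)g$ and $B=B+1$. Otherwise put $x=z$ and update $v$ by (8).

*Step 5.* If $B<1/(\alpha\xi^2)$, go to Step 3.

*Step 6.* Put $D=\bar f-f(x)$. If $D>D_{\rm old}/2$, halve $\xi$. Put $D_{\rm old}=D$ and go to Step 2.

The algorithm stops if it meets a zero gradient. An *iteration* is one pass through Steps 3 and 4. The values $f(x)$ never increase.

**Proposition 3.** *(a) At any time in a cycle, the reductions $\delta$ made by the backtracking steps of that cycle satisfy*

$$\sum\delta\le8\xi\,\big(\bar f-f(x)\big). \tag{9}$$

*(b) Every averaging step satisfies*

$$\tfrac14\|v\|^2\le\|v^+\|^2\le\big(1-\tfrac12\alpha\xi^2\big)\|v\|^2. \tag{10}$$

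*Proof.* (a) The error at the current point is zero when the cycle begins. It is always nonnegative, and averaging does not increase it. Adding (6) and (7) over the iterations gives $0\le4\xi(\bar f-f(x))-\frac12\sum\delta$.

(b) By (5) and $\|g\|^2<2\|v\|^2/\alpha$,

$$\frac{\|v^+\|^2}{\|v\|^2}\le(1-\lambda)^2+2\lambda(1-\lambda)(1-\xi)+\frac{2\lambda^2}{\alpha}\le1-2\lambda\xi+\frac{2\lambda^2}{\alpha}=1-\frac{\alpha\xi^2}{2}.$$

Also, $\|v^+\|\ge(1-\lambda-\lambda\sqrt{2/\alpha})\|v\|\ge\|v\|/2$. □

Inequality (9) does not use (3). It says that a cycle reduces $f$ by at least $1/(8\xi)$ times as much as its backtracking steps do. The price of this gain is the number of averaging steps, which (10) controls.

**Theorem 1.** *Let $f$ be convex with an $L$-Lipschitz gradient on $S$, $L\ge1$. Let $0<\varepsilon<1$ and $K\ge1/\alpha$. Suppose that (3) holds at every $x\in S$ with $\Delta(x)>\varepsilon\Delta_0$. Then AGB reaches a point with $\Delta(x)\le\varepsilon\Delta_0$ within*

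$$C\,\alpha^{-1/3}K^{2/3}\,\ln(LK)\,\ln(K/\varepsilon) \tag{11}$$

*iterations, where $C$ is an absolute constant. Each of these iterations uses at most $C_\beta\ln(LK)$ evaluations, where $C_\beta$ depends only on $\beta$.*

*Proof.* Consider any finite initial part of the run at whose end the gap still exceeds $\varepsilon\Delta_0$. Number its cycles $j=0,1,\dots$. The last one may be unfinished or empty. Let $\xi_j$ be the parameter of cycle $j$, let $\Delta_j$ and $\Delta_{j+1}$ be its initial and final gaps, and put $D_j=\Delta_j-\Delta_{j+1}$.

A finished cycle contains at least $1/(\alpha\xi_j^2)$ backtracking steps. By (3), each has $\delta\ge\Delta_{j+1}/K$. Together with (9), this gives

$$\Delta_{j+1}\le8\alpha K\xi_j^3D_j,\qquad D_j\ge\varepsilon\Delta_0/K. \tag{12}$$

We first bound $\xi_j$ from below. Put $\xi_*=(16\alpha K)^{-1/3}$. If the parameter is halved after cycle $j$, then $j\ge1$ and

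$$\tfrac12D_{j-1}<D_j\le\Delta_j\le8\alpha K\xi_{j-1}^3D_{j-1}.$$

So $\xi_{j-1}>\xi_*$, and $\xi_{j+1}\ge\xi_{j-1}/4>\xi_*/4$. Since $\xi_0=1/4\ge\xi_*/4$, we have

$$\xi_j\ge\xi_*/4\quad\text{for all }j. \tag{13}$$

Next we count the cycles. Suppose that the $r\ge2$ cycles $i,\dots,i+r-1$ have the same parameter. The test in Step 6 and (12) give

$$\varepsilon\Delta_0/K\le D_{i+r-2}\le2^{-(r-2)}D_i\le2^{-(r-2)}\Delta_0.$$

Hence each value of the parameter is used in at most $2+\log_2(K/\varepsilon)$ cycles. The values form a geometric sequence, so (13) yields

$$\sum_j\xi_j^{-2}\le\frac{64}{3}\,\xi_*^{-2}\big(2+\log_2(K/\varepsilon)\big). \tag{14}$$

Now we count the iterations of cycle $j$. At its start, $\|v\|^2\le2L\Delta_j$ by Proposition 1(b). Just before any averaging step, Proposition 1(c) gives

$$\|v\|^2>\frac\alpha2\|g\|^2\ge\frac{\alpha\Delta(z)}{2K}\ge\frac{\alpha\Delta_{j+1}}{2K}. \tag{15}$$

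By (10), the number of averaging steps is at most

$$1+\frac{2}{\alpha\xi_j^2}\ln\frac{4LK\Delta_j}{\alpha\Delta_{j+1}}.$$

There are at most $1+1/(\alpha\xi_j^2)$ backtracking steps. The cycle therefore has at most

$$\frac{2}{\alpha\xi_j^2}\Big(1+\ln\frac{4LK}{\alpha}+\ln\frac{\Delta_j}{\Delta_{j+1}}\Big)$$

iterations. Sum over $j$, using (13), (14) and $\sum_j\ln(\Delta_j/\Delta_{j+1})\le\ln(1/\varepsilon)$. Since $2<1/\alpha\le K$ and $\alpha^{-1}\xi_*^{-2}=16^{2/3}\alpha^{-1/3}K^{2/3}$, we obtain (11).

Finally, consider an iteration starting at $x$ with $\Delta(x)>\varepsilon\Delta_0$. The current $v$ was formed either in Step 2 or by averaging, at a point whose gap was at least $\Delta(x)$. By Proposition 1(c), (10) and (15), $\|v\|^2\ge\alpha\Delta(x)/(8K)$. Proposition 2 and (13) bound the cost of the search by $O(\ln(LK))$. Proposition 1(b) bounds the cost of backtracking. □

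The algorithm uses none of $K$, $L$, $f^*$ and $\varepsilon$. Moreover, $K$ may depend on $\varepsilon$, so sublinear rates are accelerated too. Suppose that backtracking reduces $f$ by at least $c\,\Delta(x)^{1+1/r}$ throughout $S$, with $c,r>0$. The resulting bound for GD is $O(\varepsilon^{-1/r})$ iterations, and the bound for AGB is $O(\varepsilon^{-2/(3r)}\ln^2(1/\varepsilon))$.

## 4. Lower bound and comparisons

The hard functions are smoothed versions of the maximum function of Nemirovski and Yudin [14]. Local smoothing of this function is a known route to lower bounds [7]. What has to be added is a smoothing for which (3) holds, with a small $K$, at *every* point of the level set.

Fix an integer $N\ge2$ and put

$$w=2+\ln(N+1),\qquad\mu=\frac1{4N^2w},\qquad\tau=\frac N{32}.$$

Let $\psi(u)=(e^u-1-u)/N$ for $u\ge0$ and $\psi(u)=0$ for $u<0$. For a finite vector $r=(r_i)$, define

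$$\sigma(r)=\min_{c\in R}\Big\{c+\sum_i\psi(r_i-c)\Big\}. \tag{16}$$

Write $u_i=r_i-c$ and $p_i=\psi'(u_i)$. The minimizing $c$ is the unique solution of $\sum_ip_i=1$, and from now on $c$ denotes this value. Since $p_i\le1$, we have $u_i\le w-2$. Therefore

$$\max_ir_i-(w-2)\le c\le\sigma(r)\le\max_ir_i. \tag{17}$$

An entry with $r_i\le c$ has $p_i=0$. Deleting it changes neither $c$, nor $\sigma$, nor the other weights. By (17), this applies to every entry lying at least $w-2$ below another one.

The function $\sigma$ is convex and nondecreasing, and its gradient is $p$. This gradient is $2$-Lipschitz. Indeed, $\psi'$ is nondecreasing and $2$-Lipschitz on $(-\infty,w-2]$, and the weights sum to one. So for two vectors $r,\tilde r$,

$$(p-\tilde p)^T(r-\tilde r)=(p-\tilde p)^T(u-\tilde u)\ge\tfrac12\|p-\tilde p\|^2.$$

For $n\ge N$ and $y\in R^n$, define

$$F(y)=\sigma(r_1,\dots,r_N)+\frac\mu2\|y\|^2,\qquad r_i=-iw-y_i. \tag{18}$$

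Let $y^*$ be its minimizer, $F^*=F(y^*)$, and $S=\{y:F(y)\le F(0)\}$.

We record some bounds. By (17), $F(0)\le-w$. Setting the first $N$ coordinates equal to $4Nw$ and the others to zero gives the value $F(0)-2Nw$. With $Y=\|y\|/\sqrt N$, (17) also gives

$$c\ge-(N+1)w-Y,\qquad F(y)\ge-(N+1)w-Y+\frac{Y^2}{8Nw}.$$

It follows that

$$2Nw\le F(0)-F^*\le3Nw, \tag{19}$$

and that on $S$

$$\|y\|\le9N^{3/2}w,\qquad-(10N+1)w\le c\le-w. \tag{20}$$

Since $y_i+u_i=-iw-c$ and $u_i\le w$, on $S$ we also have

$$-Nw\le y_i\le10Nw-u_i,\qquad i\le N. \tag{21}$$

**Proposition 4.** *The function $f=\tau F$, with $x_0=0$, satisfies (3) on all of $S$ whenever*

$$K\ge32Nw\,\max\Big\{64,\ \frac{3\sqrt{\alpha N}}{\beta}\Big\}. \tag{22}$$

*Proof.* Backtracking on $\tau F$ is the same as backtracking on $F$ with first trial step $\tau$. Fix $y\in S$ and put $p_i=0$ for $i>N$. The gradient $g=\nabla F(y)$ has components $g_i=\mu y_i-p_i$. Define

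$$q_i=p_i+\frac1N,\qquad H=\sum_{i=1}^n\frac{g_i^2}{q_i},\qquad d(t)=F(y)-F(y-tg).$$

For $i\le N$ we have $q_i=e^{\max\{u_i,0\}}/N$. Call $i$ *light* if $q_i\le16/N$, and *heavy* otherwise. A heavy index has $i\le N$ and $u_i>\ln16$. For such an index, (21) gives $-1/(4N)\le\mu y_i\le5/(2N)$, and hence

$$\tfrac34q_i\le-g_i\le q_i. \tag{23}$$

We first bound the gap by $H$. Strong convexity gives

$$F(y)-F^*\le\sum_i\Big[g_i(y_i-y_i^*)-\frac\mu2(y_i-y_i^*)^2\Big].$$

A light term is at most $g_i^2/(2\mu)\le32Nw\,g_i^2/q_i$. At the minimizer, $\mu y_i^*=p_i^*$. So either $y_i^*=0$ or $u_i^*>0$, and (21) gives $y_i^*\le10Nw$ in both cases. By (21) and (23), a heavy term is at most $11Nw|g_i|\le15Nw\,g_i^2/q_i$. Using also (19), we obtain

$$h:=\frac{F(y)-F^*}{32Nw}\le\min\Big\{H,\frac18\Big\}. \tag{24}$$

Next we estimate $d(t)$. Keeping $c$ fixed in (16) gives $d(t)\ge\sum_id_i(t)$, where

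$$d_i(t)=\psi(u_i)-\psi(u_i+tg_i)+\frac\mu2\big(y_i^2-(y_i-tg_i)^2\big).$$

The terms with $\psi$ are omitted for $i>N$. We have $d_i(0)=0$ and $d_i'(0)=g_i^2$. For $0\le t\le\tau$ and $i\le N$, (21) gives

$$u_i+tg_i\le u_i+t\mu y_i\le(1-t\mu)u_i+10t\mu Nw\le\max\{u_i,0\}+\tfrac5{64}.$$

So for every $i$ we have $-d_i''\le(e^{5/64}q_i+\mu)g_i^2\le2q_ig_i^2$ almost everywhere on $[0,\tau]$. Consequently

$$d_i(t)\ge\tfrac12tg_i^2\qquad\text{if }0\le t\le\tau\text{ and }tq_i\le\tfrac12. \tag{25}$$

For a light index, (25) gives $d_i(\tau)\ge Ng_i^2/64\ge g_i^2/(64q_i)$. For a heavy index, $\tau g_i\le-1/4$ by (23), so

$$\psi(u_i)-\psi(u_i+\tau g_i)\ge\psi(u_i)-\psi(u_i-\tfrac14)=(1-e^{-1/4})q_i-\frac1{4N}\ge\frac{q_i}5.$$

Since $q_i\le2$, the quadratic term of a heavy index increases by

$$\mu y_i\tau|g_i|+\frac\mu2\tau^2g_i^2\le\frac5{64}q_i+\frac{q_i^2}{8192}\le\frac{q_i}{10}.$$

Thus $d_i(\tau)\ge q_i/10\ge g_i^2/(10q_i)$ for heavy $i$. Summing over all indices,

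$$d(\tau)\ge H/64. \tag{26}$$

If the first trial $\tau$ is accepted, the reduction is at least $h/64$.

Suppose that it is rejected. Then $H/64<\alpha\tau\|g\|^2$, and (24) gives

$$\|g\|^2>\frac{h}{2\alpha N}\ge\frac{4h^2}{\alpha N}. \tag{27}$$

Some index is heavy, since otherwise (25) would make $\tau$ acceptable. Put $t_1=1/(2\max_iq_i)$. Then $t_1<\tau$, and $t_1\ge3/(8\|g\|)$ by (23). By (25), every step $t\le t_1$ has $d(t)\ge t\|g\|^2/2$ and is acceptable. The accepted step $t$ therefore lies in $[\beta t_1,\tau]$. Since $d$ is concave, (26) and (27) give

$$d(t)\ge\min\{d(\beta t_1),d(\tau)\}\ge\min\Big\{\frac{3\beta\|g\|}{16},\frac H{64}\Big\}\ge h\min\Big\{\frac{3\beta}{8\sqrt{\alpha N}},\frac1{64}\Big\}.$$

In both cases, (22) shows that the reduction is at least $(F(y)-F^*)/K$. □

In the next theorem, a *first-order method* chooses its evaluation points and its output as arbitrary measurable functions of the earlier answers and of a random seed. It may know all the parameters. The random rotation argument is standard; see [21].

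**Theorem 2.** *For each $\beta\in(0,1)$ there are $c_\beta,K_\beta>0$ with the following property. Let $0<\alpha<1/2$ and $K\ge K_\beta$. In every sufficiently large dimension there is a family of strongly convex functions such that:*

*(a) each member has a $K$-Lipschitz gradient, has condition number at most $K^2$, and satisfies (3) on the whole level set of $x_0=0$;*

*(b) any first-order method that, on each member, returns $\hat x$ with $\Delta(\hat x)\le\Delta_0/2$ with probability at least $1/2$ needs, in the worst case, at least*

$$c_\beta\min\Big\{\frac K{\ln K},\ \alpha^{-1/3}\Big(\frac K{\ln K}\Big)^{2/3}\Big\} \tag{28}$$

*evaluations.*

*Proof.* Take

$$N=\Big\lfloor\min\Big\{\frac K{4096\ln K},\ \Big(\frac{\beta K}{192\sqrt\alpha\,\ln K}\Big)^{2/3}\Big\}\Big\rfloor.$$

For $K_\beta$ large enough, $N\ge2$ and $w\le2\ln K$. So (22) holds, and $N$ is at least (28) for a suitable $c_\beta$.

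To make very distant evaluations uninformative, we add one entry to (18). Put $\rho=40N^{3/2}w$. For orthonormal $a_1,\dots,a_N\in R^n$, let

$$r_0(x)=2\sqrt{1+\|x\|^2}-\rho,\qquad r_i(x)=-iw-a_i^Tx,$$

$$G_j(x)=\sigma\big(r_0(x),\dots,r_j(x)\big)+\frac\mu2\|x\|^2,\qquad1\le j\le N.$$

The family consists of the functions $f=\tau G_N$.

The function $G_N$ is $\mu$-strongly convex. The Jacobian of $x\mapsto r(x)$ has norm at most $\sqrt5$ and is $2$-Lipschitz. Hence $\nabla G_N$ is $(12+\mu)$-Lipschitz. The Lipschitz constant of $\nabla f$ is thus at most $13\tau\le K$, and the condition number is at most $48N^2w+1\le K^2$.

In an orthonormal basis beginning with $a_1,\dots,a_N$, we have $G_N\ge F$ everywhere. On $S$, (20) gives $r_0<c$, so $G_N$ and $F$ have the same values and gradients there. They therefore have the same minimum and the same initial level set. Trial points outside $S$ are rejected for both functions, so backtracking from a point of $S$ is unchanged. Proposition 4 now proves (a).

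For (b), consider a method making $N-1$ evaluations at $x^1,\dots,x^{N-1}$ and returning $x^N$. Choose $(a_1,\dots,a_N)$ uniformly at random. Run the method with a modified oracle, which answers the $j$th evaluation using $\tau G_j$. In this run, $x^j$ depends only on the seed and on $a_1,\dots,a_{j-1}$. Given these, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$.

Put $R=\rho+w$ and let $n\ge N+4N^2R^2$. By Markov's inequality,

$$\Pr\big(\|x^j\|\le R,\ |a_i^Tx^j|\ge1\big)\le\frac{R^2}{n-N},\qquad j\le i\le N.$$

Hence, with probability at least $3/4$, every $j\le N$ satisfies

$$\|x^j\|>R\qquad\text{or}\qquad|a_i^Tx^j|<1\ \text{ for all }i\ge j. \tag{29}$$

In the first case, $r_0(x^j)-(w-2)>\|x^j\|\ge r_i(x^j)$ for all $i\ge1$. In the second case, $r_j(x^j)-(w-2)>r_i(x^j)$ for all $i>j$. Either way, the entries with $i>j$ can be deleted, so $G_j$ and $G_N$ have the same value and gradient at $x^j$. On the event (29), the modified run is therefore the true run.

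On this event the output fails. If $\|x^N\|>R$, then $x^N\notin S$ by (20). Otherwise $|a_N^Tx^N|<1$, and (17) gives

$$G_N(x^N)\ge r_N(x^N)-(w-2)>-(N+1)w\ge F(0)-Nw.$$

By (19), less than half of the initial gap has been removed. The average probability of success is thus at most $1/4$, and the same bound holds for some member of the family. So at least $N$ evaluations are needed. □

**Corollary 1.** *Consider the strongly convex functions with Lipschitz gradient on which steepest descent with exact line search satisfies (3). For large $K$ and sufficiently large dimension, any first-order method that halves the gap on each of them with probability at least $1/2$ needs $\Omega(K/\ln K)$ evaluations in the worst case.*

*Proof.* Apply Theorem 2 with $\alpha=1/K$ and $\beta=1/2$. From any point, exact line search reduces $f$ at least as much as backtracking does. □

Table 1 collects the results. In every row, the underlying gradient method halves the gap in $O(K)$ iterations.

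**Table 1** Cost of halving the gap on convex functions with Lipschitz gradient that satisfy (3), in high dimension. Factors logarithmic in $K$ and $L$ are omitted, and $\beta$ is fixed.

| Steplength in (3) | Iterations sufficient | Evaluations necessary |
|---|---|---|
| Constant, $1/L$ | $K^{1/2}$ [13, 15] | $K^{1/2}$ [14] |
| Backtracking, fixed $\alpha$ | $K^{2/3}$ (Theorem 1) | $K^{2/3}$ (Theorem 2) |
| Backtracking, $1/K\le\alpha<1/2$ | $\alpha^{-1/3}K^{2/3}$ (Theorem 1) | $\alpha^{-1/3}K^{2/3}$ (Theorem 2) |
| Backtracking, $\alpha\le1/K$ | $K$ (GD itself) | $K$ (Theorem 2) |
| Exact line search | $K$ (steepest descent itself) | $K$ (Corollary 1) |

These bounds are compatible with Nesterov's bound $\sqrt{M/m}$, since the hard functions have $M/m=O(N^2\ln N)$. When only $M/m$ is known, Nesterov's method remains optimal. For fixed $\alpha$ and $\beta$, Theorem 1 gives the better guarantee when $M/m$ exceeds $K^{4/3}$ by more than the logarithmic factors.

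## 5. Conclusions

Suppose that gradient descent with backtracking has the factor $1-1/K$ throughout the initial level set of a convex function with Lipschitz gradient. For fixed backtracking parameters, one extra vector and one extra line search lower the cost from order $K$ to order $K^{2/3}$, up to logarithmic factors, without knowledge of any constant of the problem. In high dimension, no first-order method has a smaller exponent. The gain comes from the sufficient decrease condition, through (7). It disappears when $\alpha$ falls to $1/K$, and it is absent for exact line search.

The logarithmic factors in Theorems 1 and 2 do not match, and the lower bound concerns a fixed accuracy. The results are theoretical, and the numerical behaviour of AGB has not been tested.
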